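# Exact sample sizes for the Lasso and basis pursuit in high-dimensional interaction models with independent covariates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Interaction features are often treated as additional covariates, a practice criticized because their spurious correlations are imbalanced. We determine exactly what the imbalance costs ℓ₁ methods. We consider interactions up to a fixed order $d$ among $p$ independent sub-Gaussian covariates, at least half of which are unimportant. The true features may form any pattern, and their number $s$ may lie anywhere between super-polylogarithmic size and $p^{d-c}$. One index of spurious correlation determines the limiting residuals of the Lasso and the sharp sample size for basis pursuit. It also gives the sharp sample size for sign consistency of the Lasso under normal errors, with sufficiency proved for symmetric covariates and signals above the noise level. The answers differ from the Donoho–Tanner and Wainwright thresholds. For normal covariates and $s=p^{o(1)}$, the Lasso needs $2\cdot3^{d-1}s\ln p$ observations in the worst case, against $2ds\ln p$ for independent features. For pairwise interactions of normal covariates, the Donoho–Tanner threshold holds for every pattern if and only if $s\ge p^{1/2-o(1)}$, and strong hierarchy restores both classical thresholds.

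*Key Words:* basis pursuit, hierarchy principle, high-dimensional interaction models, Lasso, phase transition, spurious correlation.

## 1 Introduction

In genetic and medical research, a response may depend on products of covariates as well as on the covariates themselves. Even a moderate number of covariates yields more products than observations, so features must be selected. Let $\mathcal F$ be the collection of nonempty subsets of $\{1,\dots,p\}$ with at most $d$ elements, where $d\ge2$ is fixed, and let $N=|\mathcal F|$. The interaction model of order $d$ is

$$Y=\sum_{e\in\mathcal F}\xi_eX_e+\epsilon,\qquad X_e=\prod_{j\in e}X_j.\tag{1}$$

We write $S=\{e:\xi_e\ne0\}$ and $s=|S|$. The model obeys strong hierarchy if every nonempty subset of a member of $S$ belongs to $S$.

The simplest approach applies the Lasso to all $N$ features. Luo and Chen (2021) argued against handling products as ordinary covariates, because the far more numerous interactions have higher spurious correlations than the main effects. They interpreted methods that impose hierarchy, such as those of Bien et al. (2013), Hao and Zhang (2014) and Hao et al. (2018), as indirect remedies, and they proposed a search over groups of features instead. Their argument is qualitative. It leaves open how many observations the imbalance costs, whether a heavier penalty on interactions removes it, and what it has to do with hierarchy.

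For $N$ independent normal features there is an exact theory. Basis pursuit needs $(2+o(1))s\ln(N/s)$ observations when $s/N\to0$; see Donoho and Tanner (2009) and Amelunxen et al. (2014). Sign consistency of the Lasso needs $(2+o(1))s\ln(N-s)$ observations (Wainwright, 2009). Bayati and Montanari (2012) found the limiting risk of the Lasso.

Much later work shows that such answers are universal. Bayati et al. (2015) and Oymak and Tropp (2018) treated independent entries. Abbasi et al. (2019) treated dependent entries, including quadratic measurements, with a sample size proportional to the number of features. Mesforush and Parhi (2026) treated linearly dependent covariates in a sparse regime.

For sparse interaction models, the results known to us give orders of magnitude only. Kekatos and Giannakis (2011) obtained a sufficient sample size of order $s\ln^4p$. Zhao and Leng (2016) verified restricted eigenvalue conditions. The general results of Candès and Plan (2011) and Lecué and Mendelson (2017) give the order $s\ln p$ under boundedness or moment conditions.

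In this article we obtain the exact constants for independent covariates, and they are not universal. For example, take pairwise interactions of identically distributed symmetric covariates with kurtosis $\kappa$. Under the conditions of Section 2.3, the threshold of the Lasso is

$$2\max\{2s,\ s+(\kappa-1)\Delta\}\ln p,$$

where $\Delta$ is the largest number of true features sharing a covariate. The first term is Wainwright's threshold. The second comes from an imbalance among the interactions themselves, which a heavier penalty on all interactions cannot remove.

Section 2 introduces an index of spurious correlation and states the three theorems. Section 3 compares the thresholds with those for independent features, and Section 4 gives an example from genetics. All proofs are in the supplement that follows the references.

## 2 The index of spurious correlation and the behavior of ℓ₁ methods

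### 2.1 Issues on imbalanced spurious correlations

We begin with an informal calculation. Let the covariates be independent and standard normal, and suppose that the current residual is

$$g=X_1(X_2+\dots+X_{s+1})/\sqrt s.$$

Let $j,k>s+1$. The features $X_jX_k$ and $X_1X_k$ both have variance one, and both are uncorrelated with $g$. Their sample covariances with $g$ nevertheless have different variances, because

$$E(g^2X_j^2X_k^2)=1,\qquad E(g^2X_1^2X_k^2)=3.$$

The two kinds of features number about $p^2/2$ and $p$. Their largest spurious covariances should therefore be about $\sqrt{4\ln p/n}$ and $\sqrt{6\ln p/n}$. The smaller family has the larger spurious correlations, because it contains the hub $X_1$. The covariance matrix of the features is the identity and gives no sign of this.

Moments of this kind have been used for penalty loadings (Belloni et al., 2012) and for interaction screening (Fan et al., 2016). An exact theory must also account for the dependence of the fitted residual on all $N$ columns, which are themselves functions of only $p$ columns.

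### 2.2 The index and the selection procedures

Let $Z=(X_e)_{e\in\mathcal F}$ and $X_\emptyset=1$. From $n$ independent observations, form the response vector $\boldsymbol y$ and the $n\times N$ matrix $\boldsymbol Z$ with columns $\boldsymbol z_e$. Write $\langle\boldsymbol a,\boldsymbol b\rangle_n=\boldsymbol a^\top\boldsymbol b/n$, with norm $\|\cdot\|_n$. Inside these symbols, a random variable stands for its vector of observed values. We use $\|\cdot\|_q$ for $L^q$ norms and $|\cdot|_q$ for vector norms.

To allow a different penalty for each order, fix $\omega_1,\dots,\omega_d>0$. Put $\omega_e=\omega_{|e|}$ and $|u|_\omega=\sum_e\omega_e|u_e|$. We study two procedures:

$$\text{Lasso: }\ \min_u\ \tfrac12\|\boldsymbol y-\boldsymbol Zu\|_n^2+\lambda|u|_\omega;\qquad\quad\text{basis pursuit: }\ \min\{|u|_\omega:\boldsymbol Zu=\boldsymbol y\}.$$

Let $V$ be the set of important covariates, as specified in the conditions below, and let $W=(Y,(X_j)_{j\in V})$. Unless stated otherwise, $J$ ranges over the subsets of $V$ with $0\le|J|<d$. For $\theta\in[0,d)$ and a function $g$ of $W$, define the *index of spurious correlation*

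$$\mathcal I_\theta(g)=\max_J\ a_J(\theta)\,E(g^2X_J^2),\qquad a_J(\theta)=\max_{|J|<r\le d}\frac{(r-|J|-\theta)_+}{\omega_r^2}.\tag{2}$$

About $p^{r-|J|}$ features of order $r$ contain $J$. The parameter $\theta$ allows about $p^\theta$ of them to be ignored. For unit weights, $a_J(\theta)=(d-|J|-\theta)_+$. We abbreviate $a_J(\theta)$ to $a_J$.

### 2.3 The asymptotic properties of the procedures

All limits are taken as $p\to\infty$. Constants may depend on fixed parameters, but never on $p$. A random variable $U$ is called *tame* if $\|U\|_q\le Cq^C$ for all $q\ge2$. For a family of variables, the same $C$ must serve all members.

We assume the following conditions.

A1. The $X_j$ are independent, with mean zero, variance one and $\|X_j\|_q\le K\sqrt q$ for all $q\ge2$.

A2. $|V|\le p/2$, and $W$ is independent of $(X_j)_{j\notin V}$.

A3. $\ln n/\ln p\to\theta\in[0,d)$ and $\ln n/\ln\ln p\to\infty$.

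The first theorem requires neither sparsity nor a correctly specified model.

**Theorem 1.** *Assume A1–A3 and that $Y$ is tame. Let $\lambda=\tau\sqrt{\ln p/n}$ with $\tau>0$ fixed. Let $g^*$ be the $L^2$ projection of $Y$ onto*

$$\mathcal K=\{g(W):\ |E(gX_e)|\le\lambda\omega_e\text{ for all }e,\quad 2\mathcal I_\theta(g)\le\tau^2\}.$$

*Then the Lasso residual $\hat{\boldsymbol r}=\boldsymbol y-\boldsymbol Z\hat\xi$ satisfies $\|\hat{\boldsymbol r}-g^*\|_n\to0$ in probability. Moreover, for some deterministic $u$ and $t_J\ge0$,*

$$g^*=\frac{Y-Z^\top u}{1+\sum_Jt_Ja_JX_J^2}.\tag{3}$$

Thus the spurious features absorb a share of each residual, and the share can vary between observations.

For the thresholds we use A1 together with the following conditions.

B1. Model (1) holds, with $\epsilon\sim N(0,\sigma^2)$ independent of the covariates. The set $V=\bigcup_{e\in S}e$ has at most $p/2$ elements.

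B2. $\ln s/\ln p\to\theta\in[0,d)$ and $\ln s/\ln\ln p\to\infty$.

Put $v_e=\omega_e\operatorname{sign}(\xi_e)$ for $e\in S$, and define

$$g_0=\sum_{e\in S}v_eX_e,\qquad\partial=\{\mu\in\mathbb R^N:\ \mu_e=v_e\text{ on }S,\ \ |\mu_e|\le\omega_e\text{ off }S\}.$$

With $g$ ranging over square-integrable functions of $(X_j)_{j\in V}$, let

$$\Gamma=\inf\{\mathcal I_\theta(g):E(gZ)\in\partial\},\qquad n_{\rm B}=2\Gamma\ln p,\qquad n_{\rm L}=2\,\mathcal I_0(g_0)\ln p.$$

Both $n_{\rm B}$ and $n_{\rm L}$ are of order $s\ln p$.

**Theorem 2.** *Assume A1, B1 and B2 with $\sigma=0$, and fix $\delta\in(0,1)$. With probability tending to one:*

*(i) if $n\ge(1+\delta)n_{\rm B}$, then $\xi$ is the unique solution of basis pursuit;*

*(ii) if $n\le(1-\delta)n_{\rm B}$, then $\xi$ is not a solution of basis pursuit.*

**Theorem 3.** *Assume A1, B1 and B2, and fix $\delta\in(0,1)$.*

*(i) Suppose that the covariates have symmetric distributions, that $(1+\delta)n_{\rm L}\le n\le p^d$, and that*

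$$\sigma\sqrt{\ln p/n}=o(\lambda),\qquad\lambda=o\big(\min_{e\in S}|\xi_e|\big).$$

*Then, with probability tending to one, the Lasso solution is unique and $\operatorname{sign}(\hat\xi)=\operatorname{sign}(\xi)$.*

*(ii) Suppose that $n\le(1-\delta)n_{\rm L}$. Then, with probability tending to one, no Lasso solution at any $\lambda>0$ has the signs of $\xi$. This part needs no symmetry and no condition on the sizes of $\xi$ and $\sigma$.*

Some remarks are in order. First, under B1 with $|\xi|_2+\sigma=O(1)$, Theorem 1 gives the in-sample prediction error:

$$\|\boldsymbol Z(\hat\xi-\xi)\|_n^2=E(\epsilon-g^*)^2+o_P(1).$$

Second, $\Gamma$ has a finite-dimensional expression. For a probability vector $\pi=(\pi_J)$ with $\pi_\emptyset>0$, and for $u$ supported on the features within $V$, put

$$w_\pi=\sum_J\pi_Ja_JX_J^2,\qquad m(u)=\min_{\mu\in\partial}\mu^\top u,\qquad\Phi(u,\pi)=2m(u)-E\frac{(Z^\top u)^2}{w_\pi}.$$

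Lemma 6 shows that

$$\Gamma=\sup_{u,\pi}\Phi(u,\pi).\tag{4}$$

Third, the theorems concern each given sequence of coefficient vectors. They do not cover correlated covariates, growing $d$, out-of-sample error or sequential procedures. We have not proved Theorem 3(i) for skewed covariates.

## 3 Comparison with independent features

In this section we assume A1, B1 and B2, and we take the covariates to be symmetric and identically distributed with $EX_1^4=\kappa$. Cross terms then vanish, and (2) and (4) become

$$n_{\rm L}=2\ln p\ \max_Ja_J(0)\sum_{e\in S}\omega_e^2\kappa^{|e\cap J|},\qquad n_{\rm B}=2\ln p\ \sup_\pi\sum_{e\in S}\frac{\omega_e^2}{E(X_e^2/w_\pi)}.\tag{5}$$

For $N$ independent normal features and unit weights, the two thresholds are asymptotically $2ds\ln p$ and $2(d-\theta)s\ln p$. We call these the classical values. By (5), covariates taking the values $\pm1$ give the classical values for every $d$ and $S$.

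**Corollary 1.** *Let $d=2$, let the weights be one, and put $\Delta=\max_j|\{e\in S:j\in e\}|$.*

*(i) $n_{\rm L}=2\max\{2s,\ s+(\kappa-1)\Delta\}\ln p$.*

*(ii) $n_{\rm B}$ is asymptotic to its classical value if and only if $\limsup\,(1-\theta)(\kappa-1)\Delta/s\le1$. For normal covariates, this holds for all sequences of supports if and only if $\theta\ge1/2$.*

*(iii) Under strong hierarchy with $\kappa\le3$, both thresholds are asymptotic to their classical values. For every $\kappa>3$, this fails for $n_{\rm L}$ in some strongly hierarchical model.*

Part (iii) makes precise the connection between hierarchy and spurious correlation. Strong hierarchy limits any covariate to about half of the true features. For normal covariates, one half is exactly the share at which a hub starts to raise the threshold of the Lasso.

The effect of unequal penalties can also be read from (5). Suppose that $d=2$, with $s_1$ main effects, $s_2$ interactions and $\Delta=o(s)$. Taking $\omega_2=1$ gives

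$$n_{\rm L}\sim2\max(2,\omega_1^{-2})\,(\omega_1^2s_1+s_2)\ln p.$$

The ratio $\omega_2/\omega_1=\sqrt2$ is optimal and yields $2(s_1+2s_2)\ln p$. Hence the imbalance between main effects and interactions costs at most a factor of two. In contrast, if $S$ consists of $s$ interactions sharing one covariate, then $n_{\rm L}\ge2\kappa s\ln p$ for every choice of weights.

For higher orders the effect of hubs grows exponentially.

**Corollary 2.** *Let the covariates be normal, the weights be one and $\theta=0$. As multiples of $2s\ln p$, the asymptotic thresholds are as follows.*

| Setting | Multiple |
|---|---|
| Independent features, either procedure | $d$ |
| Lasso, worst support | $3^{d-1}$ |
| Lasso, worst strongly hierarchical support | $2^{d-1}$ |
| Basis pursuit, worst support | between $1.45^{d-1}$ and $d(\pi/2)^d$ |

The two procedures share a threshold for independent features when $\theta=0$. For interactions, the ratio of their thresholds can be exponential in $d$.

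## 4 An example from genetics

Let $d=2$, and let the covariates be standardized genotypes at independent loci in Hardy–Weinberg equilibrium, with allele frequencies bounded away from zero and one. A locus with allele frequency $\rho$ has kurtosis $1/\{2\rho(1-\rho)\}$. Suppose that locus 1 has $\rho=0.05$, and that the true features are its interactions with $s$ other loci. Assume B1 and B2 with $\theta=0$, and use unit weights. Both classical values equal $4s\ln p$.

Here $E(g_0^2X_1^2)=s/0.095$. By Theorem 3(ii), the Lasso fails to recover the signs at $n=21s\ln p$, however it is tuned.

For basis pursuit, take $\pi_\emptyset=\pi_{\{1\}}=1/2$ and $u$ proportional to $\operatorname{sign}(\xi)$ in (4). This gives

$$\Gamma\ge\frac{s}{E\{X_1^2/(1+X_1^2/2)\}}=\frac{s}{0.2489}>4s.$$

Basis pursuit therefore fails at $n=8s\ln p$. The classical values understate the two required sample sizes by factors exceeding five and two.

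## Supplement: technical proofs

### S1 Preliminaries

Throughout, A1 and A2 hold, $n\le p^d$ and $\ln n/\ln\ln p\to\infty$. Note that A1 and B1 imply A2. Put $\lambda_0=\sqrt{\ln p/n}$. The letter $L$ denotes a power of $\ln p$ that may change from line to line, so that $L/\sqrt n\to0$. A quantity is *negligible* if it is $O(p^{-C})$ for every $C$. An event is *overwhelming* if its complement has negligible probability.

We use four published inequalities.

(F1) *Hypercontractivity* (Mossel et al., 2010). A multilinear polynomial $f$ of degree at most $d$ in the covariates satisfies $\|f\|_q\le(2Kq)^d\|f\|_2$ for $q\ge2$. Consequently $\|f\|_2\le C\|f\|_1$.

(F2) *Bernstein's inequality* (Freedman, 1975). Let $M$ be a sum of $n$ martingale differences bounded by $R$, with conditional variances at most $v$. Then $P(|M|>y)\le2\exp\{-y^2/(2nv+2Ry/3)\}$.

(F3) *The matrix Chernoff inequality* (Tropp, 2012). Let $M$ be a sum of independent positive semidefinite $n\times n$ matrices of norm at most $R$. Let the eigenvalues of $EM$ lie in $[\alpha,\beta]$. Then $P\{\lambda_{\min}(M)\le\alpha/2\}\le n\exp\{-\alpha/(8R)\}$, and $P(\|M\|\ge y)\le n2^{-y/R}$ for $y\ge6\beta$.

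(F4) *Talagrand's inequality* (Bousquet, 2002). Let $M$ be a sum of $n$ i.i.d. centered vectors of length at most $R$, with variance at most $v$ in every direction. Then $|M|_2\le2E|M|_2+C(\sqrt{nvy}+Ry)$ with probability at least $1-\exp(-y)$.

The features are orthonormal. By (F1), $Z^\top u$ is tame when $|u|_2=O(1)$. Products of tame variables are tame. Markov's inequality with $q=\ln^2p$ shows that a tame $U$ satisfies $|U|\le L$ on an overwhelming event. Truncating at $L$ and applying (F2) gives, for $1\le x\le\ln p$,

$$P\big(|\langle U,1\rangle_n-EU|>x/\sqrt n\big)\le2\exp\Big\{-\frac{x^2}{2EU^2+o(1)}\Big\}+\text{a negligible term}.\tag{6}$$

The bound is uniform over tame families.

The first lemma applies the small-ball method of Mendelson (2015).

**Lemma 1.** *Let $G\subset\mathcal F$ be deterministic with $|G|=o(n)$. On an overwhelming event,*

$$c|h|_2\le\|\boldsymbol Zh\|_n+\lambda_0|h_{G^c}|_1\quad\text{for all }h.$$

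*Proof.* Let $\varphi(x)=\min(|x|,1)$. By (F1) and the Paley–Zygmund inequality, $E\varphi(Z^\top h)\ge c_1$ for every unit vector $h$.

Consider the unit vectors with $\lambda_0|h_{G^c}|_1\le c_2$. By symmetrization and contraction, the expected uniform deviation of the sample mean of $\varphi(Z^\top h)$ from its expectation is at most

$$C\sqrt{|G|/n}+Cc_2\big(E\max_e\|X_e\|_n^2\big)^{1/2}.$$

The last expectation is bounded, by (6) and the Cauchy–Schwarz inequality on the exceptional event. Take $c_2$ small. The bounded differences inequality then gives $\|\boldsymbol Zh\|_n\ge c_1/2$ for all these $h$, with probability at least $1-\exp(-cn)$. Every other unit vector has $\lambda_0|h_{G^c}|_1>c_2$. ∎

### S2 The upper bound on spurious correlations

**Lemma 2.** *Let $g=g(W)$ be tame, and fix $\vartheta\in[0,d)$ and $\delta>0$. Put $x_e=\omega_e\sqrt{2\{\mathcal I_\vartheta(g)+\delta\}\ln p}$. There are $\eta,c>0$ such that, for large $p$,*

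$$\sum_{e\in\mathcal F}\exp\Big\{-\frac{x_e^2}{2E(g^2X_e^2)+\eta}\Big\}\le p^{\vartheta-c}.$$

*Proof.* The variables $U_I=\prod_{j\in I}(X_j^2-1)$, $|I|\le d$, are orthogonal and have bounded norms. Bessel's inequality gives $\sum_I\{E(g^2U_I)\}^2\le C$.

Let $H$ be the union of the sets $I$ with $|E(g^2U_I)|>\eta$. Then $|H|\le Cd/\eta^2$, and $H\subset V$ by A2. Since $X_e^2=\sum_{I\subset e}U_I$,

$$E(g^2X_e^2)\le E(g^2X_{e\cap H}^2)+2^d\eta.$$

Divide the features into boundedly many classes according to $r=|e|$ and $J=e\cap H$. A class has at most $p^k$ members, where $k=r-|J|$. Let $v=E(g^2X_J^2)\le C$. We have $\omega_r^2\mathcal I_\vartheta(g)\ge(k-\vartheta)_+v$, by (2) if $k\ge1$ and trivially if $k=0$. For small $\eta$, every member of the class therefore satisfies

$$\frac{x_e^2}{2E(g^2X_e^2)+\eta}\ge\frac{(k-\vartheta)_+v+\omega_r^2\delta}{v+(2^d+1)\eta}\ln p\ge\{(k-\vartheta)_++2c\}\ln p.$$

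Each class contributes at most $p^{\vartheta-2c}$. ∎

**Lemma 3.** *Assume A3. Let $g=g(W)$ be tame, and put $\mu_e=E(gX_e)$ and $\hat\mu_e=\langle g,X_e\rangle_n$. Then $|(\hat\mu-\mu)_G|_2=o_P(1)$ for every deterministic $G$ with $|G|=o(n)$. Furthermore, if $\lambda_1\ge\lambda_0\sqrt{2\mathcal I_\theta(g)+\delta}$ for a fixed $\delta>0$, then*

$$\sum_e\big(|\hat\mu_e|-\max\{|\mu_e|,\lambda_1\omega_e\}\big)_+^2=o_P(1).$$

*Proof.* The first claim follows from $E(\hat\mu_e-\mu_e)^2\le C/n$.

For the second, take $G=\{e:|\mu_e|>\lambda_0(\ln p)^{-1/4}\}$. Bessel's inequality gives $|G|=o(n)$, so the terms in $G$ contribute $o_P(1)$.

For $e\notin G$ and large $p$, a nonzero term requires $|\hat\mu_e-\mu_e|>x_e/\sqrt n$. Here $x_e$ is as in Lemma 2, with $\vartheta=\theta$ and with $\delta/4$ in place of $\delta$. By (6) and Lemma 2, the expected number of such terms is $O(p^{\theta-c})$. Also by (6), every term is at most $C\ln p/n$ with probability tending to one. Since $n=p^{\theta+o(1)}$, the claim follows. ∎

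### S3 The matching lower bound

After scaling, every Lasso residual and every dual certificate for basis pursuit belongs to

$$\mathcal R=\{\boldsymbol r\in\mathbb R^n:\ |\langle\boldsymbol r,X_e\rangle_n|\le\lambda_0\omega_e\text{ for all }e\}.$$

We first bound this set crudely.

**Lemma 4.** *Under A3, with probability tending to one, $\|\boldsymbol r\|_n\le C\sqrt{\ln p}$ for all $\boldsymbol r\in\mathcal R$.*

*Proof.* Choose disjoint sets $B_1,\dots,B_d$ of $\ell=\lfloor p/d\rfloor$ covariates each. Let $D_j$ be the diagonal matrix of the observed values of $X_j$. Define

$$M_0=\boldsymbol1\boldsymbol1^\top,\qquad M_k=\ell^{-1}\sum_{j\in B_k}D_jM_{k-1}D_j.$$

Then $M_d$ is an average of matrices $\boldsymbol z_e\boldsymbol z_e^\top$ with $|e|=d$. The diagonal entries of every $M_k$ are products of averages of squared covariates. They all lie in $[1/2,2]$ on an overwhelming event.

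Given $M_{k-1}$, the summands of $M_k$ are independent and positive semidefinite, and the mean of their sum is the diagonal part of $M_{k-1}$. Discard the summands with $\|D_j\|>L$. This changes the mean negligibly, and on an overwhelming event it does not change the sum. The remaining summands have norm at most $L\|M_{k-1}\|/p$.

By (F3), $\|M_k\|\le12+L\|M_{k-1}\|/p$ with probability tending to one. Hence $\|M_{d-1}\|\le L(1+np^{1-d})$. Since $\theta<d$, the summands at the last step have norm at most $p^{-c}$. The lower bound in (F3) gives $\lambda_{\min}(M_d)\ge1/8$ with probability tending to one.

For $\boldsymbol r\in\mathcal R$, it follows that $|\boldsymbol r|_2^2/8\le\boldsymbol r^\top M_d\boldsymbol r\le\omega_d^2\,n\ln p$. ∎

The next lemma is the main step. Gluskin (1989) and Litvak et al. (2005) showed that the symmetric convex hull of independent random columns contains a large deterministic body. We need a statement of this type for product columns, with the exact constant. The weights are truncated likelihood ratios, as in the soft covering argument that goes back to Wyner (1975).

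**Lemma 5.** *Assume A3. Let $\mathcal L\subset\mathbb R^n$ be a subspace determined by $W_1,\dots,W_n$, with dimension at most $p^{\vartheta+o(1)}$ for a fixed $\vartheta\in[0,d)$. Let $f_J=f_J(W)$ be a tame family with $\|f_J\|_2\le1$, and let $\pi$ be a deterministic probability vector. Then*

$$\sup_{\boldsymbol r\in\mathcal R\cap\mathcal L}\ \sum_J\pi_J\sqrt{2a_J(\vartheta)}\,\langle\boldsymbol r,X_Jf_J\rangle_n\le1+o_P(1).$$

*Proof.* Fix a small $\delta>0$ and a set $J$ with $a_J(\vartheta)>0$. Let $r$ attain the maximum defining $a_J(\vartheta)$, and put $k=r-|J|>\vartheta$. Define $\boldsymbol b\in\mathbb R^n$ by

$$b_i=\lambda_0\sqrt{2(1-2\delta)(k-\vartheta)}\ f_J(W_i).$$

Condition on $W_1,\dots,W_n$. On an overwhelming event,

$$|\boldsymbol b|_\infty=o(1),\qquad|\boldsymbol b|_2^2\le2(1-\delta)(k-\vartheta)\ln p,\qquad\max_i|X_{iJ}|\le L.$$

Let $\boldsymbol B=L^{-1}\boldsymbol P_{\mathcal L}\operatorname{diag}(X_{iJ})$, where $\boldsymbol P_{\mathcal L}$ is the orthogonal projection onto $\mathcal L$. Then $\|\boldsymbol B\|\le1$, and $\boldsymbol B$ has rank at most $p^{\vartheta+o(1)}$.

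Let $\mathcal E$ be the collection of $k$-subsets of the complement of $V$, so that $|\mathcal E|\asymp p^k$. We claim that, with conditional probability at least $1-p^{-c}$, there are weights $\alpha_e\ge0$ with

$$\sum_{e\in\mathcal E}\alpha_e\le1+p^{-c},\qquad\Big|\boldsymbol B\Big(\sum_{e\in\mathcal E}\alpha_e\boldsymbol z_e-\boldsymbol b\Big)\Big|_2\le p^{-c}.\tag{7}$$

*Step 1: the weights.* Fix a small $\gamma>0$. Clip $X_j$ at a large constant, then center and rescale it. This gives uniformly bounded functions $\psi_j$ with

$$E\psi_j(X_j)=0,\qquad E\{X_j\psi_j(X_j)\}=1,\qquad E\psi_j^2(X_j)\le1+\gamma.$$

Put

$$\Psi_{ie}=\prod_{j\in e}\psi_j(X_{ij}),\qquad\Lambda_e=\prod_{i=1}^n(1+b_i\Psi_{ie}).$$

For large $p$, $\Lambda_e$ is the density of a probability measure $Q_e$. Under $Q_e$ the coordinates of $\boldsymbol z_e$ are independent, with means $b_i$ and second moments at most 2.

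Taylor's formula gives

$$E\Lambda_e^{1+\gamma}\le\exp\{(1+o(1))\,\gamma(1+\gamma)^{k+1}|\boldsymbol b|_2^2/2\}.$$

Let $M=p^{(1-\delta/2)(k-\vartheta)}$. If $\gamma$ is small enough, then

$$Q_e(\Lambda_e>M)\le M^{-\gamma}E\Lambda_e^{1+\gamma}\le p^{-c}.$$

Define

$$\alpha_e=|\mathcal E|^{-1}\Lambda_e1\{\Lambda_e\le M\},\qquad\zeta_e=\Lambda_e1\{\Lambda_e\le M\}\,(1,\boldsymbol B\boldsymbol z_e).$$

To prove (7), it suffices to show that the average of the $\zeta_e$ is within $p^{-c}$ of $(1,\boldsymbol B\boldsymbol b)$.

*Step 2: the bias.* We have

$$(1,\boldsymbol B\boldsymbol b)-E\zeta_e=E_{Q_e}\big[1\{\Lambda_e>M\}(1,\boldsymbol B\boldsymbol z_e)\big].$$

For every unit vector $\boldsymbol a$, $E_{Q_e}(\boldsymbol a^\top\boldsymbol z_e)^2\le2+|\boldsymbol b|_2^2\le C\ln p$. Applying the Cauchy–Schwarz inequality in each direction bounds the length of the bias by $Lp^{-c/2}$.

*Step 3: the variance.* For the diagonal terms,

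$$E|\zeta_e|_2^2\le M\big(1+E_{Q_e}|\boldsymbol B\boldsymbol z_e|_2^2\big)\le Mp^{\vartheta+o(1)}.$$

They contribute at most $p^{-\delta(k-\vartheta)/2+o(1)}$ to the variance of the average. Disjoint sets $e,e'$ contribute nothing.

Now let $e\ne e'$ with $I=e\cap e'\ne\emptyset$, and condition on the columns in $I$. Then $\zeta_e$ and $\zeta_{e'}$ are independent. Since $I\ne e$, $\Lambda_e$ is still a probability density. Under this density the coordinates of $\boldsymbol z_e$ are independent, with means $b_i\Psi_{iI}X_{iI}$ and second moments at most $2X_{iI}^2$. Applying the Cauchy–Schwarz inequality in each direction again gives

$$|E(\zeta_e\mid\text{columns in }I)|_2\le1+C\sqrt{\ln p}\,\max_i|X_{iI}|.$$

The covariance term of such a pair is therefore at most $L$. These pairs form a fraction $O(1/p)$ of all pairs. Chebyshev's inequality now proves (7), with a smaller $c$.

*Step 4: conclusion.* Work on the events of (7) and Lemma 4, and let $\boldsymbol r\in\mathcal R\cap\mathcal L$. Each $J\cup e$ with $e\in\mathcal E$ is a feature of order $r$. Hence

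$$\frac1n\sum_ir_iX_{iJ}b_i\le\sum_{e\in\mathcal E}\alpha_e\langle\boldsymbol r,X_{J\cup e}\rangle_n+\frac{L|\boldsymbol r|_2\,p^{-c}}n\le\lambda_0\{\omega_r+o(1)\}.$$

By the definition of $\boldsymbol b$, this says that

$$\sqrt{2a_J(\vartheta)}\,\langle\boldsymbol r,X_Jf_J\rangle_n\le(1-2\delta)^{-1/2}+o(1).$$

All estimates are uniform in $J$, and for each $J$ the construction fails with probability at most $2p^{-c}$. When it fails, the event of Lemma 4 still bounds the term for $J$ by $C\sqrt{\ln p}\,\|X_Jf_J\|_n$. The $\pi$-average of these exceptional bounds has expectation at most $Lp^{-c/2}$. Since $\delta$ is arbitrary, the lemma follows. ∎

### S4 Proof of Theorem 1

*The population problem.* Put $w=1+\sum_Jt_Ja_JX_J^2$. Minimize

$$\tfrac12E\{(Y-Z^\top u)^2/w\}+\lambda|u|_\omega+\tfrac14\tau^2\sum_Jt_J$$

over $t_J\ge0$ and over $u$ supported on the features within $V$. The function is continuous and coercive, so a minimizer exists. Comparison with $(u,t)=(0,0)$ shows that $\sum_Jt_J\le C$.

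At the minimizer let $g=(Y-Z^\top u)/w$. The first-order conditions give

$$|E(gX_e)|\le\lambda\omega_e,\qquad E(gZ^\top u)=\lambda|u|_\omega,\qquad2a_JE(g^2X_J^2)\le\tau^2,\tag{8}$$

with equality in the last condition when $t_J>0$. For features not within $V$, $E(gX_e)=0$. Thus $g\in\mathcal K$.

For any $g'\in\mathcal K$, (8) and the Cauchy–Schwarz inequality give

$$E\{(Y-g)(g'-g)\}=E\{(g'-g)Z^\top u\}+\sum_Jt_Ja_JE\{X_J^2g(g'-g)\}\le0.$$

Hence $g=g^*$, which proves (3). By (F1) and (8), $|u|_2\le C\|Y-wg\|_1\le C$. It follows that $Z^\top u$, $g$ and $w$ are tame.

*The sample problem.* Since $Y=Z^\top u+wg$,

$$\|\hat{\boldsymbol r}-g\|_n^2=\langle\hat{\boldsymbol r}-g,\boldsymbol Zu\rangle_n+\langle g-\hat{\boldsymbol r},\boldsymbol Z\hat\xi\rangle_n+\langle\hat{\boldsymbol r}-g,(w-1)g\rangle_n.\tag{9}$$

The optimality conditions of the Lasso give $\hat{\boldsymbol r}/\tau\in\mathcal R$ and $\langle\hat{\boldsymbol r},\boldsymbol Z\hat\xi\rangle_n=\lambda|\hat\xi|_\omega$. We show that each term of (9) is at most $o_P(1)$.

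For the first term, $\langle\hat{\boldsymbol r},\boldsymbol Zu\rangle_n\le\lambda|u|_\omega$. By (8), $\langle g,\boldsymbol Zu\rangle_n=\lambda|u|_\omega+o_P(1)$.

For the second term, comparison of $\hat\xi$ with zero shows that $\lambda|\hat\xi|_\omega$ and $\|\boldsymbol Z\hat\xi\|_n$ are $O_P(1)$. Lemma 1 with $G=\emptyset$ then gives $|\hat\xi|_2=O_P(1)$. For every fixed $\delta>0$, Lemma 3 with $\lambda_1=(1+\delta)\lambda$ gives

$$\langle g,\boldsymbol Z\hat\xi\rangle_n\le(1+\delta)\lambda|\hat\xi|_\omega+o_P(1)|\hat\xi|_2.$$

Since $\delta$ is arbitrary, the second term is at most $o_P(1)$.

For the third term, apply Lemma 5 with $\mathcal L=\mathbb R^n$, $\vartheta=\theta$, $f_J=\sqrt{2a_J}\,X_Jg/\tau$ and $\pi_J$ proportional to $t_J$. (The term vanishes if all $t_J$ are zero.) We obtain

$$\langle\hat{\boldsymbol r},(w-1)g\rangle_n\le\tfrac12\tau^2\sum_Jt_J+o_P(1)=E\{(w-1)g^2\}+o_P(1).$$

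The right side equals $\langle g,(w-1)g\rangle_n+o_P(1)$. ∎

### S5 Proof of Theorem 2

Call $g$ *feasible* if $E(gZ)\in\partial$. The function $g_0$ is feasible. Bessel's inequality and (F1) give $cs\le\Gamma\le\mathcal I_0(g_0)\le Cs$.

**Lemma 6.** *For each fixed $\eta\in(0,1)$ there are $u$ and $\pi$ such that $g=Z^\top u/w_\pi$ is feasible, $g/\sqrt s$ is tame, and*

$$(1-\eta)\Gamma\le(1-\eta)\mathcal I_\theta(g)\le m(u)=\Phi(u,\pi)\le\Gamma.$$

*Moreover, (4) holds.*

*Proof.* For any $u$, $\pi$ and feasible $g'$,

$$\Phi(u,\pi)\le E\{2g'Z^\top u-(Z^\top u)^2/w_\pi\}\le E(g'^2w_\pi)\le\mathcal I_\theta(g').$$

Thus $\Phi\le\Gamma$.

Now maximize $\Phi$ subject to $\pi_\eta:=\pi_\emptyset\ge\eta$. The maximum is attained, because this set of $\pi$ is compact and the quadratic form in $u$ is positive definite. Optimality in $u$ says that $g$ is feasible and $E(gZ^\top u)=m(u)$. Therefore

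$$\Phi(u,\pi)=m(u)=E(g^2w_\pi).$$

Optimality in $\pi$ gives $E(g^2w_{\pi'})\le E(g^2w_\pi)$ for every admissible $\pi'$. Let $\pi'$ put mass $\eta$ on $\emptyset$ and mass $1-\eta$ on a set $J$ attaining $\mathcal I_\theta(g)$. This gives $(1-\eta)\mathcal I_\theta(g)\le m(u)$.

Finally, $w_\pi\ge\eta a_\emptyset>0$, and (F1) gives

$$|u|_2\le C\|w_\pi g\|_1\le C\{Ew_\pi\cdot E(w_\pi g^2)\}^{1/2}\le C\sqrt s.$$

So $g/\sqrt s$ is tame. Letting $\eta\to0$ proves (4). ∎

If $\xi$ is a solution, or the unique solution, of basis pursuit, it remains so when observations are added. We may therefore take $n=\lceil(1+\delta)n_{\rm B}\rceil$ in (i) and $n=\lfloor(1-\delta)n_{\rm B}\rfloor$ in (ii). Then A3 holds, $s=o(n)$ and $\lambda_0\asymp s^{-1/2}$. Take $u$, $\pi$ and $g$ from Lemma 6, with $\eta$ small relative to $\delta$.

*Proof of (i).* We use an inexact dual certificate, a device found in Candès and Plan (2011). Let

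$$g_1=\{(1-\eta)g+\eta g_0\}/\sqrt s.$$

Its covariance with $X_e$ is $v_e/\sqrt s$ on $S$, and is at most $(1-\eta)\omega_e/\sqrt s$ in absolute value off $S$. Since $\sqrt{\mathcal I_\theta}$ is a seminorm, $\mathcal I_\theta(g_1)\le\Gamma/s+O(\eta)$. Also $2\lambda_0^2\Gamma\le1/(1+\delta)$. For small $\eta$, Lemma 3 therefore applies to $g_1$ with $\lambda_1=(1-\eta)/\sqrt s$ and $G=S$.

It shows that the vector $(\langle g_1,X_e\rangle_n)_e$ is within Euclidean distance $o_P(1)$ of a vector $\nu$ with

$$\nu_e=v_e/\sqrt s\ \text{ on }S,\qquad|\nu_e|\le(1-\eta)\omega_e/\sqrt s\ \text{ off }S.$$

Suppose that $\boldsymbol Zh=0$ and $|\xi+h|_\omega\le|\xi|_\omega$. The inequality implies $v^\top h_S+|h_{S^c}|_\omega\le0$. Since $\langle g_1,\boldsymbol Zh\rangle_n=0$, we get, uniformly in such $h$,

$$\eta|h_{S^c}|_\omega/\sqrt s\le-\nu^\top h\le o_P(1)|h|_2.$$

Lemma 1 with $G=S$ now gives $c|h|_2\le o_P(1)|h|_2$. With probability tending to one, this forces $h=0$.

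*Proof of (ii).* The vector $\xi$ is a solution if and only if the row space of $\boldsymbol Z$ meets $\partial$. In that case some $\boldsymbol r\in\mathcal R$ has $\boldsymbol Z^\top\boldsymbol r/n\in\lambda_0\partial$, and so $\langle\boldsymbol r,\boldsymbol Zu\rangle_n\ge\lambda_0m(u)$.

On the other hand, $Z^\top u=\sum_J\pi_Ja_JX_J^2g$. Apply Lemma 5 with $\mathcal L=\mathbb R^n$ and $f_J=\{a_J/\mathcal I_\theta(g)\}^{1/2}X_Jg$. This gives

$$\langle\boldsymbol r,\boldsymbol Zu\rangle_n\le\{1+o_P(1)\}\sqrt{\mathcal I_\theta(g)/2}.$$

The two bounds and Lemma 6 imply

$$\{1+o_P(1)\}\,n\ge\frac{2m(u)^2\ln p}{\mathcal I_\theta(g)}\ge(1-\eta)^2n_{\rm B}.$$

For small $\eta$, the probability of this event tends to zero. ∎

### S6 Proof of Theorem 3

We follow the primal–dual witness construction of Wainwright (2009). Let $\boldsymbol A=\boldsymbol Z_S^\top\boldsymbol Z_S$, and let $\boldsymbol P$ project onto the orthogonal complement of the columns of $\boldsymbol Z_S$. When $s=o(n)$, Lemma 1 gives $\lambda_{\min}(\boldsymbol A)\ge cn$ on an overwhelming event.

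A solution with the correct signs must have

$$\hat\xi_S=\xi_S+\boldsymbol A^{-1}(\boldsymbol Z_S^\top\boldsymbol\epsilon-n\lambda v),\qquad\hat{\boldsymbol r}=n\lambda\boldsymbol Z_S\boldsymbol A^{-1}v+\boldsymbol P\boldsymbol\epsilon.\tag{10}$$

Conversely, this candidate is the unique solution if its signs are correct and $|\langle\hat{\boldsymbol r},X_e\rangle_n|<\lambda\omega_e$ for all $e\notin S$.

We also need the following estimate. If $U$ is tame and $s=o(n)$, then on an overwhelming event

$$\Big|n^{-1}\sum_iZ_{iS}U_i-E(Z_SU)\Big|_2=o(1).\tag{11}$$

Indeed, the left side has mean $O(\sqrt{s/n})$, and the directional variances of the summands are bounded. After truncation the summands have length at most $L\sqrt s$. So (F4) with $y=\ln^2p$ gives (11), uniformly over tame families.

*Proof of (i).* Put $g=g_0/\sqrt s$ and $T_e=\boldsymbol z_e^\top\boldsymbol Z_S\boldsymbol A^{-1}v$. We first show that, uniformly in $e\notin S$ and $1\le x\le\ln p$,

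$$P\big\{|T_e|>x\sqrt{s/n}+o(1)\big\}\le2\exp\Big\{-\frac{x^2}{2E(g^2X_e^2)+o(1)}\Big\}+\text{a negligible term}.\tag{12}$$

The column $\boldsymbol z_e$ need not be independent of $\boldsymbol Z_S$. We therefore use a leave-one-out martingale, as in random matrix theory (Bai and Silverstein, 2010).

Let $\beta=(\boldsymbol A+I)^{-1}\boldsymbol Z_S^\top\boldsymbol z_e$ and $T=v^\top\beta$. By (11), $T-T_e=o(1)$ on an overwhelming event. For $f\in S$, reversing the sign of a covariate that lies in exactly one of $e$ and $f$ reverses the sign of $\beta_f$. Hence $ET=0$. This is the only use of symmetry.

Let $T^{(i)}$, $\beta^{(i)}$ and $\boldsymbol R_i$ be the versions of $T$, $\beta$ and $(\boldsymbol A+I)^{-1}$ computed without observation $i$. The Sherman–Morrison formula gives

$$U_i:=\frac n{\sqrt s}\,(T-T^{(i)})=\frac{(nv^\top\boldsymbol R_iZ_{iS}/\sqrt s)\,(X_{ie}-Z_{iS}^\top\beta^{(i)})}{1+Z_{iS}^\top\boldsymbol R_iZ_{iS}}.$$

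Apply Lemma 1, and (11) with $U=g$ and $U=X_e$, to the other observations. On an overwhelming event $\mathcal G_i$ determined by those observations,

$$|n\boldsymbol R_iv-v|_2=o(\sqrt s),\qquad|\beta^{(i)}|_2=o(1).$$

On $\mathcal G_i$, the two factors in the numerator are polynomials in observation $i$. They are within $o(1)$ of $g$ and $X_e$ in $L^2$. The denominator is at least one. By (F1), conditionally on the other observations, $U_i$ is tame and has second moment at most $E(g^2X_e^2)+o(1)$.

Put $\bar U_i=U_i1\{\mathcal G_i,\ |U_i|\le L\}$. Since $\|\boldsymbol R_i\|\le1$, we have $EU_i^2\le p^C$, and so $E|U_i-\bar U_i|$ is negligible. Let $E_i$ denote expectation given the first $i$ observations. Then

$$\frac n{\sqrt s}\,T=\sum_i(E_i-E_{i-1})U_i.$$

Replacing $U_i$ by $\bar U_i$ changes this sum negligibly in $L^1$. The new martingale differences are bounded by $2L$, and their conditional variances are at most $E(g^2X_e^2)+o(1)$. Now (F2) proves (12).

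Combine (12) with Lemma 2, taking $\vartheta=0$ and a sufficiently small value of its parameter $\delta$. Since $n\ge(1+\delta)n_{\rm L}$, with probability tending to one,

$$|T_e|\le(1-c)\omega_e\quad\text{for all }e\notin S.$$

The normal tail bound gives $\max_e|\langle\boldsymbol P\boldsymbol\epsilon,X_e\rangle_n|=O_P(\sigma\lambda_0)=o_P(\lambda)$. The strict inequalities off $S$ follow from (10).

It remains to check the signs. For $e\in S$, let $T_e'$ be the statistic $T_e$ formed with the support $S\setminus\{e\}$. Block inversion gives

$$(\boldsymbol A^{-1}v)_e=(\boldsymbol A^{-1})_{ee}\,(v_e-T_e').$$

By (12) with $x=C\sqrt{\ln p}$, $\max_e|T_e'|=O_P(1)$. Therefore $|n\boldsymbol A^{-1}v|_\infty=O_P(1)$. Also $|\boldsymbol A^{-1}\boldsymbol Z_S^\top\boldsymbol\epsilon|_\infty=O_P(\sigma\lambda_0)$. Thus $|\hat\xi_S-\xi_S|_\infty=O_P(\lambda)$, and the signs are correct with probability tending to one.

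*Proof of (ii).* A Lasso solution with the correct signs makes the row space of $\boldsymbol Z$ meet $\partial$. Theorem 2(ii) rules this out when $n\le n_{\rm B}/2$. By passing to subsequences, we may assume that $n\asymp s\ln p$.

Let $\boldsymbol q=n\boldsymbol Z_S\boldsymbol A^{-1}v$. By (11),

$$\|\boldsymbol q-g_0\|_n^2=n^{-1}(nv-\boldsymbol Av)^\top\boldsymbol A^{-1}(nv-\boldsymbol Av)=o_P(s).$$

Let $\boldsymbol a=\boldsymbol P\boldsymbol\epsilon/\|\boldsymbol P\boldsymbol\epsilon\|_n$, or $\boldsymbol a=0$ if $\sigma=0$. If some $\lambda$ gives the correct signs, then (10) shows that

$$\boldsymbol r=\lambda_0\hat{\boldsymbol r}/\lambda=\lambda_0\boldsymbol q+t\boldsymbol a\in\mathcal R$$

for some $t$. The vectors $\boldsymbol q$ and $\boldsymbol a$ are orthogonal, so Lemma 4 allows us to take $|t|\le C\sqrt{\ln p}$.

Let $J$ attain $\mathcal I_0(g_0)$, and put $f=X_Jg_0/\|X_Jg_0\|_2$. This function is tame, because $\mathcal I_0(g_0)\ge cs$. Given the covariates, $\boldsymbol a$ is zero or is uniformly distributed on a sphere in a space of dimension $n-s$. Hence $\langle\boldsymbol a,X_Jf\rangle_n=O_P(n^{-1/2})$. Uniformly in $\lambda$, we obtain

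$$\sqrt{2a_J(0)}\,\langle\boldsymbol r,X_Jf\rangle_n=\lambda_0\sqrt{2\mathcal I_0(g_0)}+o_P(1)=\sqrt{n_{\rm L}/n}+o_P(1).$$

The span of $\boldsymbol q$ and $\boldsymbol a$ has dimension at most two and is determined by $W_1,\dots,W_n$. Lemma 5 with $\vartheta=0$ bounds the left side by $1+o_P(1)$. Since $n\le(1-\delta)n_{\rm L}$, the probability that such a $\lambda$ exists tends to zero. ∎

### S7 Proofs of the corollaries

We first record a bound for strongly hierarchical supports. Here $S\cup\{\emptyset\}$ is closed under taking subsets. For each $j\in J$ in turn, pair every member containing $j$ with the member obtained by deleting $j$. Since $\kappa\ge1$, this gives

$$\sum_{e\in S}\kappa^{|e\cap J|}\le(s+1)\Big(\frac{1+\kappa}2\Big)^{|J|}.\tag{13}$$

Call $S$ a *star* if it consists of sets $H\cup\{k\}$ with one fixed $H$ of size $d-1$. If all nonempty subsets of the members of a star are added, (13) is an asymptotic equality for $J\subset H$.

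*Proof of Corollary 1.* Part (i) is a case of (5).

For (ii), note that $(2-\theta)s\le\Gamma\le\mathcal I_\theta(g_0)$ and

$$\mathcal I_\theta(g_0)=\max\big[(2-\theta)s,\ (1-\theta)_+\{s+(\kappa-1)\Delta\}\big].$$

The stated condition is equivalent to $\mathcal I_\theta(g_0)\sim(2-\theta)s$, so it is sufficient.

Conversely, suppose that some feasible $g$ has $\mathcal I_\theta(g)\sim(2-\theta)s$. Since $Eg^2=s+\|g-g_0\|_2^2$, we have $\|g-g_0\|_2=o(\sqrt s)$. For $J$ attaining $\mathcal I_\theta(g_0)$,

$$\mathcal I_\theta(g_0)=a_JE(gg_0X_J^2)+o(s)\le\sqrt{\mathcal I_\theta(g)\,\mathcal I_\theta(g_0)}+o(s).$$

Hence $\mathcal I_\theta(g_0)\sim(2-\theta)s$. The claim for normal covariates follows because $\kappa=3$ and $\Delta\le s$, with equality for a star.

Part (iii) follows from (i), (ii), the bound (13) and its case of asymptotic equality. ∎

*Proof of Corollary 2.* By (5), the multiple for the Lasso is at most $\max_{j<d}(d-j)3^j=3^{d-1}$, and a star attains it. By (13), the worst multiple under strong hierarchy is asymptotically $\max_{j<d}(d-j)2^j=2^{d-1}$.

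For the lower bound on basis pursuit, take a star, and let the probability vector in (5) be uniform on the subsets of $H$. Then $w_\pi\ge\prod_{j\in H}\{(1+X_j^2)/2\}$. For a standard normal $X$, $E\{2X^2/(1+X^2)\}=0.6886\ldots<1/1.45$. Thus $\Gamma\ge1.45^{d-1}s$.

For the upper bound and any support, the function

$$g=\sum_{e\in S}\operatorname{sign}(\xi_e)\prod_{j\in e}\frac{\operatorname{sign}(X_j)}{E|X_j|}$$

is feasible and is independent of the absolute values of the covariates. Since $(E|X_j|)^{-2}=\pi/2$, we have $\Gamma\le\mathcal I_0(g)=d\,Eg^2\le d(\pi/2)^ds$. ∎
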